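# Short Words, Long Messages: A Sharp Word-Length Threshold for Order-Oblivious Elementwise Allreduce

Claude

*Autonomous unpublished manuscript*

## Abstract

Allreduce combines buffers word by word, and a sum of $n$ short words overflows. Global-QSGD avoids overflow with words of about $\log n$ bits, or about $\log\log n$ bits at a loss in accuracy. We determine how short the words can be when a coordinate may occupy several of them.

We study protocols that communicate only by elementwise reduction of words over an alphabet of size $q=2^A$. Their guarantee must hold for every choice of one reduction tree per word, which is automatic for associative and commutative reduce functions. The encoders, the decoder, the dimension and the number of adaptive calls are unrestricted, and the reduce functions may be randomized.

Let $Q=\operatorname{lcm}(1,\dots,q)$, with $q=O(\log n)$. Summing $n$ sign vectors to constant mean squared error per coordinate takes $\tilde\Theta(1+n/Q^2)$ bits per coordinate. Averaging them to mean squared error $1/n$ takes between $\tilde\Omega(\sqrt n/Q)$ and $\tilde O(1+n/Q^2)$ bits. In both cases the cost drops from polynomial to polylogarithmic at $q=(\tfrac12+o(1))\ln n$. For wrap-around integer addition, the threshold is $A=(\tfrac12+o(1))\log n$. Non-adaptive protocols with monotone reduce functions, such as exponential dithering, need $A=\Omega(\log n)$ for polylogarithmic cost, even on a fixed and known tree.

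## 1 Introduction

Data-parallel training averages the gradients of $n$ workers in every iteration, usually with Allreduce. Each worker supplies a buffer of $A$-bit words, and a *reduce function* combines the buffers position by position. Quantization shortens the words, but the partial sums must still fit into them.

Xin, Canini, Richtárik and Horváth [1] compare two responses to this constraint. *Linear dithering* adds integers and reserves about $\log n$ bits against overflow. *Exponential dithering* stores an exponent and rounds after every addition. It needs only about $\log\log n$ bits, but has larger variance. This raises a basic question: **how short can the words be without losing accuracy?**

The benchmark is mean squared error $\theta=1/n$ per coordinate, which results from quantizing each gradient once and then adding exactly. A single short word cannot achieve it, because the result must distinguish about $\sqrt n$ values. Several short words might, although no carry can pass between them. A designer could also encode millions of coordinates jointly, invent randomized reduce functions, or use further Allreduce calls to repair overflows.

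We show that, if the protocol cannot rely on the order of reduction, none of these options lowers the word length below what modular arithmetic achieves. The governing quantity is
$$Q=\operatorname{lcm}(1,2,\dots,q),\qquad q=2^A .$$

Our contributions are as follows.

- **A lower bound.** Every order-oblivious elementwise protocol (Definition 1) with error $\theta\le 1/10$ uses $\tilde\Omega(\min\{n/Q^2,\ 1/(Q\sqrt\theta)\})$ bits per coordinate. This holds in every dimension and for any number of adaptive calls (§5).
- **A protocol.** For sign inputs, $q=O(\log n)$ and $\theta\ge n^{-3}$, a non-adaptive unbiased protocol uses $\tilde O(1+\min\{n,1/\theta\}/Q^2)$ bits per coordinate (§4). The bounds match up to logarithmic factors when $n^{-3}\le\theta\le n^{-2}$.
- **A sharp threshold.** At $\theta=1/n$, polylogarithmic cost becomes possible at $A=\log\ln n-1+o(1)$. With wrap-around integer addition alone, it becomes possible at $A=(\tfrac12+o(1))\log n$ (§6).
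- **A bound for floating point.** Non-adaptive protocols with monotone reduce functions need $A=\Omega(\log n)$ for polylogarithmic cost at $\theta=1/n$, even on one known tree (§7).

## 2 Related Work

Global-QSGD [1] builds on QSGD [2] and natural compression [3]. Like IntSGD [4] and THC [5], it aggregates values in their compressed form. DynamiQ [6] and Echo [7] instead decode and re-encode blocks at intermediate workers. Such schemes are not elementwise, and our bounds do not apply to them.

Our protocol combines two known ideas. The first is the residue number system [8], whose near-optimality for circuit delay was shown by Winograd [9], and which has been used for secure aggregation over small fields [10]. The second is to let values wrap around and to decode them using a prediction of their range [11, 12].

The closest lower bounds treat special cases (Table 1). Azimi-Abarghouyi [13] shows that exact recovery from one modular sum per stage requires a modulus of order $\sqrt n$. If the reduce function is XOR and the encoders are linear, a protocol is a parity decision tree. Majority then needs $\Omega(n)$ queries [14], and a direct sum theorem is available [15]. In that special case these results give a linear bound already for $\theta$ of order $1/n$, which is stronger than ours. They do not cover nonlinear encoding across coordinates. Streaming bounds for the coin problem [16] concern the total state, for which $O(\log n)$ bits suffice.

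**Table 1: Scope of the lower bounds.**

| | Reduce function | Encoder | Adaptive calls |
|---|---|---|---|
| [13] | modular addition | one symbol per stage | no |
| [14, 15] | XOR | linear | yes |
| Theorem 5 | any, used order-obliviously | any | yes |
| Theorem 7 | monotone, on a fixed tree | any | no |

Our proof uses conditional independence in the manner of information complexity [17]. Making an input vanish by counting it a multiple of the characteristic many times is familiar from sum-networks [18]. Theorem 7 adapts the classical bound on the total influence of monotone functions [19].

## 3 Formulation

Logarithms are in base 2, and $C$ is an absolute constant that may change between occurrences. Tildes hide powers of $\log n$. Throughout, $n\ge2$, $d\ge1$ and $0\le\theta\le1/10$.

Worker $i$ holds $x_i\in\{\pm1\}^d$, and $\bar x=\frac1n\sum_i x_i$. A *word* is an element of an alphabet $\Sigma$ of size $q\ge2$. Its length $A=\log q$ need not be an integer.

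A *reduce function* $\oplus$ maps two words to one. It may use fresh randomness in each application. A *reduction tree* is an ordered binary tree whose leaves are the workers. The ring is the tree that adds one worker at a time.

**Definition 1 (Elementwise protocol).** The workers share a random seed and proceed in a bounded number of steps. At step $k$, the seed and the earlier results $Y_{<k}$ determine one of two actions:

1. The protocol stops and outputs an estimate $G\in\mathbb R^d$.
2. It selects a reduce function. Each worker submits one word, an arbitrary function of its index, its input, the seed and $Y_{<k}$. The words are reduced along a tree $\tau_k$, and everyone receives the result $Y_k$.

The protocol is *order-oblivious with error $\theta$* if it is not told the trees and
$$\mathbb E\|G-\bar x\|_2^2\le\theta d$$
for all inputs and all sequences $\tau_1,\tau_2,\dots$ fixed in advance. Its *cost* $b$ is $A/d$ times the worst-case expected number of steps. It is *non-adaptive* if only the final estimate depends on the results $Y_k$.

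Thus $b$ is the total buffer size in bits per coordinate. An Allreduce call on a long buffer is a run of steps that do not depend on one another. For associative and commutative reduce functions the trees are irrelevant. Giving every worker its own words simulates Allgather at cost $nA$.

On sign inputs every global norm is constant, and the variance bound of the class $\mathcal U^{n,d}(\theta)$ in [1] equals $\theta d$. Our lower bounds therefore apply to any compressor of that class implemented by such a protocol, even if the global norm is supplied for free.

The proofs of all results are in Appendix A.

## 4 Residue Aggregation

Fix pairwise coprime moduli $2\le p_1,\dots,p_J\le q$ with product $P$. Let $N=\min\{n,\lceil2/\theta\rceil\}$, and let $g$ be the largest power of two with
$$g\le\min\bigl\{N,\ \max\{1,\ P^2/(200\ln n)\}\bigr\}.$$
Each coordinate is processed as follows.

**Step 1: Sampling.** The seed orders the workers uniformly at random. The *pilot blocks* consist of the first $1,2,4,\dots,g$ workers. The *main blocks* partition the first $N$ workers into $\lceil N/g\rceil$ runs of length at most $g$. Let $Z_B$ be the number of $+1$ entries in block $B$.

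**Step 2: Aggregation.** Each pair $(B,p_j)$ gets one word, reduced by addition modulo $p_j$. A worker submits 1 if it is in $B$ and holds $+1$, and 0 otherwise. The Chinese remainder theorem yields $Z_B\bmod P$.

**Step 3: Unwrapping.** Blocks of size one are read directly. For any other block $B$, take the integer with the correct residue that is nearest to $\frac{|B|}{|B'|}$ times the decoded count of $B'$. Here $B'$ is the preceding pilot if $B$ is a pilot, and the last pilot otherwise. The main blocks give an estimate $T$ of the sample mean $\mu$, which we clip to $[-1,1]$.

**Step 4: Debiasing.** With probability $1/n$, decided by the seed, each sampled worker also gets a word of its own. Then $\mu$ is known, and the output is $T+n(\mu-T)$. Otherwise the output is $T$.

**Theorem 1.** *For $\theta\ge n^{-3}$, residue aggregation is non-adaptive, unbiased and order-oblivious with error $\theta$. Its cost is*
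$$b\le C\,JA\log n\,\Bigl(1+\frac{\min\{n,1/\theta\}}{P^2}\Bigr).$$

Taking the largest power of each prime that is at most $q$ gives $P=Q$ and $JA=O(q)$. Wrap-around addition alone gives $P=q$ and $J=1$. Inputs in $[-1,1]^d$ can first be rounded stochastically to signs, which adds at most $1/n$ to $\theta$.

## 5 Lower Bound

In §5.1 we show that, under a random order, a reduce function barely notices $Q$ extra copies of a frequent word. In §5.2 we arrange for one input to be counted $Q$ extra times. The true sum notices this, while the words do not.

### 5.1 Smoothing

Fix a reduce function and the law of an initial word $u_0$. For a histogram $h:\Sigma\to\{0,1,\dots\}$ of total size $|h|$, let $\varphi_h$ be the law of
$$(\cdots((u_0\oplus u_1)\oplus u_2)\cdots)\oplus u_{|h|},$$
where $u_1,\dots,u_{|h|}$ is a uniformly random arrangement of the multiset $h$. Let $e_\sigma$ be the histogram of the single word $\sigma$. For a given $m\ge2$, put $\tilde\varphi_h=(1-\frac1m)\varphi_h+\frac1{mq}$.

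**Lemma 2 (Smoothing).** *If $|h|=m$ and $h(\sigma)=t\ge1$, then*
$$\mathrm{KL}\bigl(\varphi_h\,\big\|\,\tilde\varphi_{h+Qe_\sigma}\bigr)\le \frac{C\,q^{12}Q^2\log^3m}{t}.$$

### 5.2 Counting One Input $Q+1$ Times

Fix an order-oblivious protocol with error $\theta$ and cost $b$. Let $R\ge2$ be an integer such that
$$m=(Q+1)(R-1)+1\le n/2 .$$

**Inputs.** Form $m$ groups of $\lfloor(n-1)/m\rfloor\ge n/(2m)$ workers each. All workers of group $i$ hold $X_i$, where $X_1,\dots,X_m$ are independent and uniform on $\{\pm1\}^d$. At least one worker is left over. The leftover workers hold the all-ones vector.

**Trees.** At step $k$, group $i$ is reduced along a fixed tree to a word $u_{ik}$. The leftover workers are reduced to an initial word. The $m$ group words are then added to it one at a time, in a fresh uniformly random order. These trees are independent of the inputs and of all other randomness, so the error and cost guarantees apply. Let $Y$ be the sequence of results.

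**Side information.** For $S\subseteq[m]$, let $h_k^S$ be the histogram of $(u_{ik})_{i\in S}$, and put
$$V_S=\Bigl(\sum_{i\in S}X_i,\ (h_k^S)_k\Bigr).$$
Independently of the execution, choose a uniform *core* $c\in[m]$. Split the other groups uniformly into $Q+1$ sets of size $R-1$, and add $c$ to each. This gives a sunflower $\Gamma=(S_0,\dots,S_Q)$, for which
$$\sum_{j=0}^Q\sum_{i\in S_j}X_i=\sum_{i=1}^mX_i+QX_c,\qquad \sum_{j=0}^Q h_k^{S_j}=h_k^{[m]}+Qe_{u_{ck}}. \tag{1}$$

We estimate from both sides the quantity
$$\mathcal I=I\bigl(X_c;\ Y,V_{S_0},\dots,V_{S_Q}\mid\Gamma,\text{seed}\bigr).$$

In the *integer case*, where every reduce function is addition modulo $q$, we replace $Q$ by $q$ throughout. We also let $V_S$ record $\sum_{i\in S}u_{ik}\bmod q$ in place of $h_k^S$.

**Lemma 3 (The core is exposed).** *If $40m^2\theta\le Q^2$, then $\mathcal I\ge d/2$.*

**Lemma 4 (The core is hidden).** *We have*
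$$\mathcal I\le C\,bd\,\Bigl(\frac{qQ\log n}{R}+\frac{q^{13}Q^2\log^3n}{m}\Bigr).$$
*In the integer case, $\mathcal I\le C\,bd\,q\log n/R$.*

The reason for Lemma 4 is that each $S_j$ cannot tell its core from its other $R-1$ members. It therefore spends only a $1/R$ share of its information on the core. By (1) and Lemma 2, the results $Y$ can nearly be simulated from the side information, so they add little.

**Theorem 5.** *Every order-oblivious elementwise protocol with error $\theta$ has cost*
$$b\ \ge\ \frac1{C\,q^{13}\log^3n}\,\min\Bigl\{\frac n{Q^2},\ \frac1{Q\sqrt\theta}\Bigr\}.$$
*If every reduce function is addition modulo $q$, then*
$$b\ \ge\ \frac1{C\log n}\,\min\Bigl\{\frac n{q^2},\ \frac1{q\sqrt\theta}\Bigr\}.$$
*In all cases $b\ge1/2$.*

The first bound matters only when $Q^2\le n$. Then $q=O(\log n)$, so the factor $q^{13}$ is polylogarithmic.

## 6 The Word-Length Threshold

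Let $b^*$ be the infimum of the costs of order-oblivious elementwise protocols with error $\theta$.

**Corollary 6.** *Fix $0<\gamma\le3$ and $\alpha\ge0$. Let $\theta=n^{-\gamma}$, $q=(\alpha+o(1))\ln n$ and $\alpha^*=\frac12\min\{\gamma,1\}$. As $n\to\infty$, uniformly in $d$:*

1. *If $\alpha>\alpha^*$, then $b^*=O(\log^2n)$.*
2. *If $\alpha<\alpha^*$, then $n^{\alpha^*-\alpha-o(1)}\le b^*\le n^{2(\alpha^*-\alpha)+o(1)}$.*
3. *If $\alpha<\frac12$ and $\gamma\ge2$, then $b^*=n^{1-2\alpha+o(1)}$.*

*For protocols restricted to addition modulo $q$, the same statements hold with $A=(\alpha+o(1))\log n$ in place of the assumption on $q$.*

Consider $\theta=n^{-2}$, which means unit mean squared error in the sum. With $q\approx\ln n$, the cost is $O(\log^2n)$. Removing two bits from each word raises it to $n^{1/2+o(1)}$. With words of constant length, no protocol improves on Allgather by more than a polylogarithmic factor.

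## 7 Floating-Point Reduction on a Fixed Tree

Exponential dithering is not associative, and [1] runs it on a known tree. For reduce functions of this kind we can drop order-obliviousness.

Call a reduce function *monotone* if $\Sigma$ is totally ordered and, for each outcome of its randomness, the function is nondecreasing in both arguments. Saturating floating-point addition is monotone under the usual deterministic rounding rules. It is also monotone under stochastic rounding, implemented by comparing the fractional position with a uniform number. This includes exponential dithering.

**Theorem 7.** *Fix one reduction tree for all words, known to the protocol. Suppose a non-adaptive elementwise protocol has error $\theta$ on this tree and uses only monotone reduce functions, which may vary between nodes. Then*
$$b\ \ge\ \frac{\min\{\sqrt n,\ \theta^{-1/4}\}}{C\,q\log n}.$$

With words of $O(\log\log n)$ bits, a non-adaptive protocol based on exponential dithering therefore needs polynomially many words per coordinate to reach any polynomially small $\theta$. In particular, the estimate $\theta=O(n^{-0.83})$ suggested in [1, §6] cannot hold for all inputs when $n$ is large.

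## 8 Conclusion

For order-oblivious elementwise Allreduce, the number of workers that $A$-bit words can serve at full accuracy and polylogarithmic cost is $\operatorname{lcm}(1,\dots,2^A)^2$, up to logarithmic factors. The $\log\log n$ word length sought in [1] is thus both attainable and necessary. Residue arithmetic attains it, while wrap-around addition and non-adaptive floating-point reduction do not.

**Limitations.** At $\theta=1/n$ we locate the threshold but not the cost below it: the exponents in Corollary 6(2) differ by a factor of two. Protocols that exploit a known order with non-associative or non-commutative reduce functions are covered only under the assumptions of Theorem 7. The results are asymptotic, and the constants and logarithmic factors are not optimized.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Fix a coordinate, and let $p$ be the fraction of workers that hold $+1$. Each block is a uniformly random subset of its size. Hoeffding's inequality for sampling without replacement [20] states that
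$$\Pr\bigl(\,\bigl|Z_B-p|B|\bigr|>\sqrt{a|B|}\,\bigr)\le2e^{-2a}.$$
Take $a=5\ln n$. There are at most $2n$ blocks, so with probability at least $1-4n^{-9}$ all deviations are at most $\sqrt{5g\ln n}$.

If $g=1$, every block is read directly. Otherwise $g\le P^2/(200\ln n)$. Since $|B|\le2|B'|$, on the above event
$$\Bigl|Z_B-\tfrac{|B|}{|B'|}Z_{B'}\Bigr|\le3\sqrt{5g\ln n}<P/2 .$$
By induction all blocks are decoded correctly, and $T=\mu$.

Given the order of the workers, Step 4 has mean $\mu$ and variance $(n-1)(\mu-T)^2$. The expectation of this variance is at most $16(n-1)n^{-9}\le n^{-3}/2\le\theta/2$. The sample mean $\mu$ is unbiased. Its variance is zero if $N=n$, and at most $1/N\le\theta/2$ otherwise. Hence the output is unbiased with error $\theta$.

The expected number of words per coordinate is at most $J(\log g+1+\lceil N/g\rceil)+1$, and $N/g\le2+400N\ln n/P^2$. This gives the cost bound. ∎

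### A.2 Proof of Lemma 2

Let $p_\lambda$ be the Poisson mass function with mean $\lambda$, extended by zero to the negative integers. It is unimodal, $\max p_\lambda\le\lambda^{-1/2}$, and $p_t(t)\ge1/(3\sqrt t)$ for integers $t\ge1$. Define
$$\Delta(\psi)=\min_{1\le j\le q}\operatorname{dist}(j\psi,2\pi\mathbb Z).$$
By the pigeonhole principle, $\Delta(\psi)\le2\pi/(q+1)$.

**Step 1: $q$ states cannot track a generic phase.** Suppose $\Delta=\Delta(\psi)>0$, and let $N$ be Poisson with mean $\lambda\ge160q^2/\Delta^2$. We claim that for all unit complex numbers $(a_s)_{s\in\Sigma}$,
$$\mathbb E\max_{s}\operatorname{Re}\bigl(e^{i\psi N}\bar a_s\bigr)\le1-\frac1{14q^3}. \tag{2}$$

Let $j$ attain $\Delta$, and put $k=\lceil\pi/((q+1)\Delta)\rceil$ and $r=jk$. Then $k\Delta\in[\frac\pi{q+1},\frac{2\pi}{q+1}]$ and $qr\le2\pi q/\Delta$. For every integer $v$, the $q+1$ points $e^{i\psi(v+\ell r)}$, $0\le\ell\le q$, are at mutual distance at least $2/(q+1)$. One of them is therefore at distance at least $1/(q+1)$ from every $a_s$.

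Put $F(v)=\frac12\min_s|e^{i\psi v}-a_s|^2=1-\max_s\operatorname{Re}(e^{i\psi v}\bar a_s)$. We have shown that
$$\sum_{\ell=0}^qF(v+\ell r)\ge\frac1{2(q+1)^2}.$$

Multiply this by $\omega(v)=\min\{p_\lambda(v),p_\lambda(v+qr)\}$ and sum over $v$. Unimodality gives $\omega(v)\le p_\lambda(v+\ell r)$ for each $\ell$. It also shows that a unit shift of $p_\lambda$ has total variation distance $\max p_\lambda$ from $p_\lambda$, so $\sum_v\omega(v)\ge1-qr\lambda^{-1/2}\ge1/2$. Hence $(q+1)\,\mathbb EF(N)\ge1/(4(q+1)^2)$, which implies (2).

**Step 2: Fourier decay.** Let each word $\tau$ arrive on $[0,1]$ according to an independent Poisson process of rate $h(\tau)$, with total count $N_\tau$. Reduce the arrivals in time order, starting from $u_0$, and call the result $U$. Given the counts, the arrangement is uniform.

Fix unit complex numbers $z_\tau$ with $z_\sigma=e^{i\psi}$. For a time interval $I$, let $Z_I=\prod_\tau z_\tau^{N_\tau(I)}$, and define the matrix
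$$M_I(s,s')=\mathbb E\bigl[Z_I\,\mathbf 1\{\text{the state after }I\text{ is }s'\}\mid\text{the state before }I\text{ is }s\bigr].$$
For each $s$ there are unit numbers $a_{s'}$ with
$$\sum_{s'}|M_I(s,s')|\le\mathbb E\max_{s'}\operatorname{Re}(Z_I\bar a_{s'}).$$
Conditioning on the counts of the words other than $\sigma$ only rotates the $a_{s'}$. By (2), every absolute row sum of $M_I$ is at most $1-1/(14q^3)$ when $t|I|\ge160q^2/\Delta^2$.

These matrices multiply over consecutive intervals. Splitting $[0,1]$ into $\lfloor t\Delta^2/(160q^2)\rfloor$ equal parts gives, for every $s$,
$$\Bigl|\mathbb E\Bigl[\mathbf 1\{U=s\}\prod_\tau z_\tau^{N_\tau}\Bigr]\Bigr|\le2\exp\Bigl(-\frac{t\Delta(\psi)^2}{2240\,q^5}\Bigr). \tag{3}$$
If the number of parts is zero, (3) is trivial.

Let $E$ be the event that $N_\tau=h(\tau)$ for all $\tau\ne\sigma$. Then $\Pr(E)\ge(3\sqrt m)^{-q}$. Define
$$f_s(v)=\Pr(N_\sigma=v,\ U=s\mid E),\qquad \hat f_s(\psi)=\sum_vf_s(v)e^{iv\psi}.$$
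Extracting the coefficient of $\prod_{\tau\ne\sigma}z_\tau^{h(\tau)}$ in (3) and dividing by $\Pr(E)$ shows that
$$|\hat f_s(\psi)|\le m^{-2}\quad\text{whenever}\quad\Delta(\psi)>w:=Cq^3\sqrt{\frac{\log m}{t}}.$$

**Step 3: Second differences.** The set $\{\psi\in[0,2\pi):\Delta(\psi)\le w\}$ has measure at most $2qw$. Every $j\le q$ divides $Q$, so $|2\cos Q\psi-2|\le Q^2w^2$ on this set. Since $|\hat f_s|\le1$, Fourier inversion gives, for all integers $v$,
$$|f_s(v+Q)-2f_s(v)+f_s(v-Q)|\le\delta:=qQ^2w^3+4m^{-2}\le\frac{Cq^{10}Q^2\log^{3/2}m}{t^{3/2}}.$$

A nonnegative sequence $(a_k)_{k\in\mathbb Z}$ with second differences bounded by $\delta$ satisfies $|\sqrt{a_0}-\sqrt{a_1}|\le\sqrt\delta$. To see this, assume by reflection that $a_0\ge a_1$. For $k\ge1$,
$$0\le a_{1+k}\le a_1-k(a_0-a_1)+\delta k^2 .$$
Taking $k=\lfloor\sqrt{a_1/\delta}\rfloor+1$ yields $a_0-a_1\le2\sqrt{a_1\delta}+\delta$, as required.

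**Step 4: From Hellinger distance to relative entropy.** Apply the last inequality to $a_k=f_s(t+kQ)$. Let $\xi=\sqrt{\varphi_h}$ and $\eta=\sqrt{\varphi_{h+Qe_\sigma}}$, which are nonnegative unit vectors. We have $f_s(t)=p_t(t)\xi_s^2$ and $f_s(t+Q)=p_t(t+Q)\eta_s^2$. With $\rho=\sqrt{p_t(t+Q)/p_t(t)}$,
$$\tfrac12\|\xi-\eta\|_2^2=1-\langle\xi,\eta\rangle\le1-\langle\xi,\eta\rangle^2\le\|\xi-\rho\eta\|_2^2\le\frac{q\delta}{p_t(t)}\le3q\delta\sqrt t .$$

Write $\nu=\tilde\varphi_{h+Qe_\sigma}$. Since $\|\eta-\sqrt\nu\|_2^2\le2/m$, we obtain
$$\|\xi-\sqrt\nu\|_2^2\le Cq^{11}Q^2\log^{3/2}m/t .$$
The ratios $r_s=\varphi_h(s)/\nu(s)$ are at most $mq$. On $[0,mq]$ we have the elementary inequality $r\ln r-r+1\le C\log(mq)(\sqrt r-1)^2$. Multiplying by $\nu(s)$ and summing gives
$$\mathrm{KL}(\varphi_h\|\nu)\le C\log(mq)\,\|\xi-\sqrt\nu\|_2^2 .$$
The lemma follows from $\log(mq)\le q\log m$. ∎

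### A.3 Proof of Lemma 3

We first record a standard fact.

**(F)** *Let $X$ be uniform on $\{\pm1\}^d$ and independent of $Z_0$. If some function $\hat X$ of $(Z,Z_0)$ satisfies $\mathbb E\|\hat X-X\|_2^2\le d/10$, then $I(X;Z\mid Z_0)\ge d/2$.*

Indeed, the signs of $\hat X$ are wrong with average probability at most $1/10$. Fano's inequality and concavity give $H(X\mid Z,Z_0)\le d\,h_2(1/10)<d/2$, where $h_2$ is the binary entropy.

In our instance, $\bar x$ equals a known vector plus $\sum_iX_i$ times a known factor of at least $1/(2m)$. The output therefore yields an estimate $\hat S$ of $\sum_iX_i$ with mean squared error at most $4m^2\theta d$. By (1), the vector
$$\hat X=\frac1Q\Bigl(\sum_j\sum_{i\in S_j}X_i-\hat S\Bigr)$$
satisfies $\mathbb E\|\hat X-X_c\|_2^2\le4m^2\theta d/Q^2\le d/10$. Now apply (F). ∎

### A.4 Proof of Lemma 4

**Entropy bounds.** The expected number of steps is at most $bd/A$. Whether step $k$ occurs is determined by the seed and $Y_{<k}$. The chain rule therefore gives $H(Y\mid\text{seed})\le bd$ under every input distribution. Giving all workers the same uniform vector and applying (F) shows that
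$$b\ge1/2. \tag{4}$$
For $|S|=R$, the same chain rule and (4) give
$$H(Y,V_S\mid\text{seed})\le d\log(R+1)+\frac{bd}A\bigl(A+q\log(R+1)\bigr)\le3q\,bd\log n. \tag{5}$$

**Likelihoods.** Fix the seed and $\Gamma$. We average over both at the end. Let $\Xi_i$ consist of $X_i$ and all randomness used by reductions inside group $i$. The $\Xi_i$ are independent.

For a *fixed* complete sequence of results $y$, let $V_S^y$ be the value that $V_S$ takes when the workers are fed $y$. It is a function of $(\Xi_i)_{i\in S}$. Under the prior law of the $\Xi_i$, define
$$p_S^y(v)=\Pr(V_S^y=v),\qquad p_{S,i}^y(v\mid\xi)=\Pr(V_S^y=v\mid\Xi_i=\xi).$$

Given all the $\Xi_i$ and $Y_{<k}=y_{<k}$, the result $Y_k$ has law $\varphi_{h_k}$, where $h_k=h_k^{[m]}$. The family $\varphi$ is that of §5.1, with the reduce function and the initial law determined by $y_{<k}$. We suppress this dependence.

Put $h_k^*=\sum_jh_k^{S_j}$. By (1), $h_k$ is determined by $y$, $\Xi_c$ and the values $v_j$ of the $V^y_{S_j}$. Moreover, the $V^y_{S_j}$ are independent given $\Xi_c$. Hence
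$$\Pr\bigl(Y=y,\ (V_{S_j})_j=v\mid\Xi_c=\xi\bigr)=\prod_{j=0}^Qp^y_{S_j,c}(v_j\mid\xi)\ \prod_k\varphi_{h_k}(y_k).$$

We compare this with
$$\nu(y,v)=\prod_{j=0}^Qp^y_{S_j}(v_j)\ \prod_k\tilde\varphi_{h_k^*}(y_k).$$
This is a probability distribution. It describes the experiment in which each $S_j$ draws its own independent copy of its data, including the core, and each result is drawn from $\tilde\varphi_{h_k^*}$.

Mutual information is at most the expected log-likelihood ratio against any fixed reference law. Since $X_c$ is part of $\Xi_c$,
$$\mathcal I\le\sum_{j=0}^Q\mathbb E\log\frac{p^Y_{S_j,c}(V_{S_j}\mid\Xi_c)}{p^Y_{S_j}(V_{S_j})}+\mathbb E\sum_k\log\frac{\varphi_{h_k}(Y_k)}{\tilde\varphi_{h_k^*}(Y_k)}. \tag{6}$$

**The first sum.** Its $j$-th term depends on $\Gamma$ only through $(S_j,c)$. Condition on the seed and on $S_j=S$. The core is then uniform in $S$ and independent of the execution. So the term equals $\frac1R\,\mathbb E\log L(\Xi;Y,V_S)$, where
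$$L(\Xi;y,v)=\prod_{i\in S}\frac{p^y_{S,i}(v\mid\Xi_i)}{p^y_S(v)} .$$

Let $\mu$ be the true law of $(Y,V_S)$. For each fixed $(y,v)$ in its support, independence of the $\Xi_i$ gives $\mathbb E\,L(\Xi;y,v)=1$. Therefore
$$\mathbb E\bigl[\mu(Y,V_S)\,L(\Xi;Y,V_S)\bigr]\le\sum_{y,v}\mu(y,v)\,\mathbb E\,L(\Xi;y,v)=1 .$$
Jensen's inequality now gives $\mathbb E\log L(\Xi;Y,V_S)\le H(\mu)$. By (5), the first sum in (6) is at most $3(Q+1)q\,bd\log n/R$.

**The second sum.** Conditioned on the seed, $\Gamma$, $\Xi$ and $Y_{<k}$, the $k$-th term has mean $\mathrm{KL}(\varphi_{h_k}\|\tilde\varphi_{h_k+Qe_\sigma})$, where $\sigma=u_{ck}$. The core is uniform in $[m]$ and independent of the execution. Given the execution, $u_{ck}$ thus equals $\sigma$ with probability $h_k(\sigma)/m$. By Lemma 2, each step contributes on average at most
$$\sum_{\sigma:\,h_k(\sigma)\ge1}\frac{h_k(\sigma)}m\cdot\frac{Cq^{12}Q^2\log^3m}{h_k(\sigma)}\le\frac{Cq^{13}Q^2\log^3n}m .$$
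The expected number of steps is at most $bd$. This proves the general bound.

**The integer case.** The core is counted $q+1\equiv1\pmod q$ times. So $Y_k$ equals the sum modulo $q$ of the $q+1$ recorded word sums and the known word of the leftover workers. Use this deterministic rule in place of both $\varphi$ and $\tilde\varphi$. The second sum in (6) then vanishes. The bound (5) improves to $d\log n+2bd\le4bd\log n$, and so $\mathcal I\le4(q+1)\,bd\log n/R$. ∎

### A.5 Proof of Theorem 5 and Corollary 6

The bound $b\ge1/2$ is (4), whose proof did not use the instance of §5.2. Put $M=\min\{n,Q/\sqrt\theta\}$, with $Q$ replaced by $q$ in the integer case. The minimum in the theorem equals $M/Q^2$. If $M<28Q^2$, the theorem follows from (4).

Otherwise take $R=\lfloor M/(14Q)\rfloor$. Then $R\ge2$, $R\ge M/(28Q)$ and $M/56\le m\le M/7$. In particular, $m\le n/2$ and $40m^2\theta\le Q^2$. Lemmas 3 and 4 give
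$$\frac d2\le\mathcal I\le C\,bd\,\frac{q^{13}Q^2\log^3n}M .$$
In the integer case they give $d/2\le C\,bd\,q^2\log n/M$. This proves Theorem 5.

For the corollary, the prime number theorem gives $\ln Q=(1+o(1))q$ as $q\to\infty$, and $\ln Q=O(q)$ always. Hence $Q=n^{\alpha+o(1)}$. Theorem 1 yields
$$b^*\le C\log^2n\,\bigl(1+n^{2\alpha^*-2\alpha+o(1)}\bigr),$$
where $C$ may now depend on $\alpha$. Theorem 5 yields
$$b^*\ge n^{\min\{1-2\alpha,\ \gamma/2-\alpha\}-o(1)}.$$
For $\alpha<\alpha^*$, this minimum is at least $\alpha^*-\alpha$. For $\gamma\ge2$, it equals $1-2\alpha$. The integer case is identical, with $q=n^{\alpha+o(1)}$ in place of $Q$. ∎

### A.6 Proof of Theorem 7

Let $g=\max\{1,\lceil n\sqrt{10\theta}\,\rceil\}\le n$. Repeatedly choose a lowest node $v_i$ that has at least $g$ unassigned leaves below it, and let those leaves form group $i$. Each group has between $g$ and $2g$ workers, and fewer than $g$ workers remain at the end. The number of groups therefore satisfies
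$$m\ge\frac n{3g}\ge\frac1C\min\{n,\theta^{-1/2}\}.$$
Every leaf below $v_i$ belongs to one of the groups $1,\dots,i$.

Give the groups independent uniform sign vectors $X_1,\dots,X_m$, and give the remaining workers the all-ones vector. Let $\Omega$ consist of the seed and all randomness of the reduce functions. Given the other vectors $X_{-i}$, the output determines $X_i$ with mean squared error at most $(n/g)^2\theta d\le d/10$. By (F),
$$H(Y\mid X_{-i},\Omega)\ge d/2\qquad\text{for every }i. \tag{7}$$

Fix $\Omega$ and one step, and identify the ordered alphabet with $\{0,\dots,q-1\}$. The result of this step is a function $f(X)$. Let $X^{(i)}$ be $X$ with $X_i$ resampled.

The protocol is non-adaptive, so the word at $v_i$ depends only on $X_1,\dots,X_i$. The result depends on $X_i$ only through this word, and is nondecreasing in it. Once $X_1,\dots,X_i$ and the resampled vector are fixed, the difference $f(X)-f(X^{(i)})$ is thus either always nonnegative or always nonpositive. With $F_i=\mathbb E[f\mid X_1,\dots,X_i]$, and $F_i'$ its resampled version, we get
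$$\varepsilon_i:=\Pr\bigl(f(X)\ne f(X^{(i)})\bigr)\le\mathbb E\bigl|f(X)-f(X^{(i)})\bigr|=\mathbb E|F_i-F_i'|\le\sqrt{2\,\mathbb E(F_i-F_{i-1})^2}.$$
Martingale increments are orthogonal, so $\sum_i\varepsilon_i\le\sqrt{2m\operatorname{Var}f}\le q\sqrt m$.

By Fano's inequality,
$$H(f(X)\mid X_{-i})\le H\bigl(f(X)\mid f(X^{(i)})\bigr)\le\varepsilon_i\log(eq/\varepsilon_i).$$
The function $\varepsilon\log(eq/\varepsilon)$ is concave and increasing on $(0,q]$. Its average over $i$ is therefore at most $(q/\sqrt m)\log(e\sqrt m)$.

Sum over the steps, whose expected number is at most $bd$, and compare with (7):
$$\frac d2\le bd\,\frac q{\sqrt m}\log(e\sqrt m).$$
The lower bound on $m$ completes the proof. ∎
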